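\RequirePackage{amsmath}
\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{hyperref}

\begin{document}
\title{Primal Separation for the $\{0,1/2\}$-closure\\ via the Midpoint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Primal Separation via the Midpoint}
\institute{}
\maketitle

\begin{abstract}
Let $P$ be described by an integer system $Ax\le b$ with $m$ rows and $n$
columns, together with box constraints. In primal separation, one looks for a
$\{0,1/2\}$-cut that passes through a given integer point $\hat x\in P$ and
cuts off a given point $x^*\in P$. Brandl and Schulz solved this problem with
$m+2n$ minimum cuts when no column of $A$ has more than two odd entries, and
with $m+n$ shortest paths when no row does.

We give a simpler proof. Every constraint becomes one edge of a single graph,
and its weight is its slack at the midpoint of $\hat x$ and $x^*$. Rounding
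multipliers, contractions and the separate case for box constraints are no
longer needed, and the number of minimum cuts drops to $m+n$. The same view of
slacks also recovers their approximation scheme for the $\{0,1/2\}$-closure.

\keywords{Integer Programming \and \{0,1/2\}-Cuts \and Primal Separation \and
Minimum Cuts \and Approximation}
\end{abstract}

\section{Introduction}

Let $A\in\mathbb{Z}^{m\times n}$ and $b\in\mathbb{Z}^m$, and let
$P\subseteq\mathbb{R}^n$ be the polyhedron described by $Ax\le b$ and any subset
of the box constraints $0\le x_i\le 1$. Suppose that some of these constraints
add up to an inequality $a^Tx\le\beta$ in which all entries of $a$ are even.
Then every integer point of $P$ satisfies
\[
  \tfrac12\,a^Tx\le\lfloor\tfrac12\,\beta\rfloor .
\]
Gomory-Chv\'atal cuts \cite{Chvatal,Gomory} of this kind are called
$\{0,\frac12\}$-cuts, and the points of $P$ that satisfy all of them form the
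$\{0,\frac12\}$-closure $P_{\frac12}$.

Caprara and Fischetti \cite{CF} introduced these cuts. They proved that
separating them is $\mathcal{NP}$-hard in general, but polynomial if $A$ has at
most two odd entries per column, or at most two per row. Their algorithms
compute minimum odd cuts \cite{PR} and shortest odd cycles \cite{GS}. Primal
cutting plane methods call for the following variant of separation, which is
often easier \cite{ERV,LL}.

\medskip
\noindent\textbf{The primal separation problem for $\{0,\frac12\}$-cuts.}
The input consists of points $\hat x\in P\cap\mathbb{Z}^n$ and $x^*\in P$.
Return a $\{0,\frac12\}$-cut that $\hat x$ satisfies with equality and $x^*$
violates, or report that there is none.\footnote{We do not need $\hat x$ to be a
vertex of the integer hull. The assumption $x^*\in P$ is made in the abstract
of \cite{BS}, and it keeps the capacities and lengths used there non-negative.
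It is harmless when separating from $P_{\frac12}$. If $x^*$ violates a
constraint of $P$ that is tight at $\hat x$, return that constraint. Otherwise,
replace $x^*$ by the last point of $P$ on the segment from $\hat x$ to $x^*$.
This point differs from $\hat x$, so among the inequalities tight at $\hat x$ it
violates the same ones as $x^*$.}
\medskip

Primal separation reduces to standard separation \cite{PG}, so it is polynomial
in the two cases above. Brandl and Schulz \cite{BS} showed that odd cuts and odd
cycles can be avoided. The purpose of this note is a simpler proof of their two
theorems. The first is stated in \cite{BS} with $m+2n$ in place of $m+n$.

\begin{theorem}\label{thm:col}
If no column of $A$ has more than two odd entries, then $m+n$ min-cut
computations suffice for the primal separation of $\{0,\frac12\}$-cuts.
\end{theorem}

\begin{theorem}\label{thm:row}
If no row of $A$ has more than two odd entries, then $m+n$ shortest-path
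computations suffice for the primal separation of $\{0,\frac12\}$-cuts.
\end{theorem}

The proof in \cite{BS}, which is the simplest one we know of, starts from the
fact that the desired cut combines one constraint of slack $1$ at $\hat x$ with
constraints of slack $0$. In the column case, it builds a new graph with three
classes of edges for each choice of the former constraint, and it accounts for
box constraints by rounding multipliers. A second argument is needed when the
constraint of slack $1$ is itself a box constraint, and missing box constraints
require contractions.

Two observations replace these steps. First, the slacks at the midpoint of
$\hat x$ and $x^*$ test tightness and violation at once, so no constraint has to
be filtered out. Second, if each box constraint has its own edge, then the sets
of constraints that yield $\{0,\frac12\}$-cuts are exactly the edge cuts of one
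graph, which depends on $A$ alone. In the row case the gain is smaller: the
graph is essentially that of \cite{BS}, and only the first observation is added.

Brandl and Schulz also gave an approximation scheme for $P_{\frac12}$ when
$b>0$. For completeness, Section~\ref{sec:ptas} derives it in our notation.
Related results for the full Gomory-Chv\'atal closure of packing polytopes are
due to Mastrolilli \cite{Mastrolilli} and to Eisenbrand, Fiorini, Rohwedder, and
Wei \cite{EFRW}.

\section{Primal separation with at most two odd entries per column or row}

The proofs below are self-contained, but most ingredients have a history. Fixing
one constraint in order to dispose of a parity condition is the strategy of
\cite{BS}, which follows the treatment of perfect matchings by Eisenbrand,
Rinaldi, and Ventura \cite{ERV}. Moving $x^*$ towards $\hat x$ is the usual way
of reducing primal to standard separation; see \cite{LL,PG}. The slack form
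\eqref{eq:slack} of a cut and the translation of parity conditions into graphs
go back to Caprara and Fischetti \cite{CF}; see also \cite{Letchford}. Placing
the two bounds of a variable in series is the edge-splitting device of Padberg
and Rao \cite{PR}. Our contribution is to combine these ideas through the
midpoint weights of Lemma~\ref{lem:mid}.

Assume for the moment that all box constraints are present. Write the $m+2n$
constraints of $P$ as $a_k^Tx\le b_k$ for $k\in K$, and let
\[
  s_k(x)=b_k-a_k^Tx,\qquad s_J(x)=\sum_{k\in J}s_k(x)\quad\text{for }J\subseteq K.
\]
Let $O_i\subseteq K$ be the set of constraints in which $x_i$ has an odd
coefficient. A set $J\subseteq K$ yields a $\{0,\frac12\}$-cut precisely if
$|J\cap O_i|$ is even for every $i$. We call such a set \emph{even}. After
multiplication by $2$, its cut says that $s_J(x)$ is at least the remainder of
$\sum_{k\in J}b_k$ modulo $2$. As $\sum_{k\in J}a_k^T\hat x$ is an even integer,
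the cut of $J$ therefore reads
\begin{equation}\label{eq:slack}
  s_J(x)\ \ge\ \bigl(s_J(\hat x)\bmod 2\bigr).
\end{equation}

Call a constraint \emph{loose} if it is not tight at $\hat x$. Each variable has
at most one loose bound, so there are at most $m+n$ loose constraints. Give
every constraint the weight
\[
  w_k=s_k\Bigl(\frac{\hat x+x^*}{2}\Bigr)\ge0,
\]
and write $w(J)=\sum_{k\in J}w_k$.

\begin{lemma}\label{lem:mid}
The cut of an even set $J$ is tight at $\hat x$ and violated by $x^*$ if and
only if $J$ contains a loose constraint and $w(J)<1$.
\end{lemma}

\begin{proof}
Let $\alpha=s_J(\hat x)\in\mathbb{Z}_{\ge0}$ and $\beta=s_J(x^*)\ge0$. By
\eqref{eq:slack}, the first condition says that
$\beta<(\alpha\bmod 2)=\alpha$. The second says that $\alpha>0$ and
$\alpha+\beta<2$. Each of them holds if and only if $\alpha=1$ and $\beta<1$.
\qed
\end{proof}

If a box constraint is absent from the description of $P$, we keep it in $K$,
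give it weight $1$, and do not count it as loose. No set of weight less than $1$
can then use it. For any subset of the box constraints, primal separation thus
comes down to at most $m+n$ instances of the following task:
\begin{equation}\label{eq:task}
  \text{for a loose $k$, find an even set $J\ni k$ with $w(J)<1$, if one exists.}
\end{equation}
In both cases we solve it in a multigraph with edge set $K$ and weights $w$.

\subsection{At most two odd entries per column}

Here $O_i$ consists of the two bounds of $x_i$ and at most two rows. We arrange
the constraints so that every $O_i$ is a cycle. The even sets then turn out to
be the edge cuts $\delta(U)$, where $\delta(U)$ is the set of edges with exactly
one end in the node set $U$.

\begin{proof}[of Theorem \ref{thm:col}]
The graph $G$ has nodes $t,r_1,\dots,r_m,v_1,\dots,v_n$. For each column $i$,
let $p_i$ and $q_i$ be the nodes $r_j$ for which $A_{ji}$ is odd, with $t$
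standing in for each one that is missing. The edges are
\[
  \text{row $j$: } \{t,r_j\},\qquad
  x_i\ge0\text{: } \{p_i,v_i\},\qquad
  x_i\le1\text{: } \{v_i,q_i\}.
\]
Thus $O_i$ is the cycle $t,p_i,v_i,q_i,t$, where steps from $t$ to $t$ are
skipped.

An edge cut meets every cycle in an even number of edges, so it is an even set.
Conversely, let $J$ be even. The rows and the lower bounds form a spanning tree
$T$ of $G$. Let $U$ consist of the nodes whose path to $t$ in $T$ has an odd
number of edges from $J$. Then $J$ and $\delta(U)$ agree on $T$. They also agree
on the upper bound of each $x_i$, because this is the only edge of $O_i$ outside
$T$ and both sets meet $O_i$ in an even number of edges. Hence $J=\delta(U)$.

The even sets containing $k$ are therefore exactly the edge cuts that separate
the two ends of $k$, and one min-cut computation solves \eqref{eq:task}. \qed
\end{proof}

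The nodes $v_i$ do not make the computations larger. Unless $v_i$ is an end of
$k$, its two edges can be merged into one that carries the smaller weight. This
leaves at most $m+2$ nodes.

As an example, describe the fractional matching polytope of a graph $(V,E)$ by
$x\ge0$ and $x(\delta(v))\le1$ for $v\in V$. At the incidence vector of a
matching $M$, the loose constraints are $|M|$ lower bounds and $|V|-2|M|$ degree
constraints. The proof above uses one minimum cut for each.

\begin{corollary}
For the fractional matching polytope, primal separation of
$\{0,\frac12\}$-cuts at a matching $M$ takes at most $|V|-|M|$ min-cut
computations.
\end{corollary}

The corresponding count in \cite{BS} is $|V|+2|E|$. For perfect $M$ we get
$|V|/2$, the count obtained in \cite{ERV} for the perfect matching polytope.

\subsection{At most two odd entries per row}

Now every constraint lies in at most two of the sets $O_i$, so we can arrange
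the constraints so that every $O_i$ is the set of edges at a node. The even sets
are then the edge-disjoint unions of cycles. Loops and pairs of parallel edges
count as cycles.

\begin{proof}[of Theorem \ref{thm:row}]
The graph $G$ has nodes $t,v_1,\dots,v_n$. Constraint $k$ is an edge whose two
ends are the nodes $v_i$ with $k\in O_i$, with $t$ standing in for each one that
is missing. Thus $J$ is even if and only if every $v_i$ has even degree in $J$.
In that case $t$ has even degree too, since the degrees sum to $2|J|$. Hence
every cycle is even, and every even set is an edge-disjoint union of cycles.

As $w\ge0$, it suffices in \eqref{eq:task} to look for a cycle through $k$ of
weight less than $1$. This amounts to a path of length less than $1-w_k$ between
the ends of $k$, which is the empty path if $k$ is a loop. Such a path
automatically avoids $k$, because $w_k\ge\frac12$ for a loose $k$. So one
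shortest-path computation in $G$ solves \eqref{eq:task}. \qed
\end{proof}

\section{Approximating $P_{\frac12}$}\label{sec:ptas}

Lemma~\ref{lem:mid} moves halfway towards an integer point. A shorter move, now
towards $\hat x=0$, gives the approximation scheme of \cite{BS}. The relaxation
and the idea of the proof are theirs. The slack form \eqref{eq:slack} only
shortens the calculation and lowers the number of rows per cut from
$2\lceil1+1/\varepsilon\rceil$ to $\lceil1/\varepsilon\rceil$.

\begin{theorem}\label{thm:ptas}
Let $P$ be described by an integer system $Ax\le b$ with $b>0$ and any subset of
the constraints $x_i\ge0$. For every fixed $\varepsilon>0$, one can write down
in polynomial time a linear description of a polyhedron $\tilde P$ with
$P_{\frac12}\subseteq\tilde P\subseteq(1+\varepsilon)P_{\frac12}$.
\end{theorem}

\begin{proof}
We consider only even sets of constraints that are present. Let
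$\ell=\lceil1/\varepsilon\rceil$, and obtain $\tilde P\supseteq P_{\frac12}$
from $P$ by adding the cuts of all even sets that contain at most $\ell$ rows of
$Ax\le b$. The rows in an even set determine its lower bounds, so at most
$(m+1)^\ell$ cuts are added, and they can be enumerated in polynomial time.

Let $x\in\tilde P$ and $z=x/(1+\varepsilon)$. The origin is an integer point of
$P$ and hence lies in $\tilde P$, so $z\in\tilde P$ by convexity. Every
remaining even set $J$ contains at least $\ell+1$ rows, each with $b_j\ge1$.
Therefore
\[
  s_J(z)=\frac{s_J(x)+\varepsilon\,s_J(0)}{1+\varepsilon}
  \ge\frac{\varepsilon(\ell+1)}{1+\varepsilon}\ge1 ,
\]
and $z$ satisfies \eqref{eq:slack}. Thus $z\in P_{\frac12}$. \qed
\end{proof}

Linear programming over $\tilde P$ takes polynomial time \cite{Khachiyan}, and
it yields $\max\{c^Tx\colon x\in P_{\frac12}\}$ up to a factor of
$1+\varepsilon$.

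\section{Conclusion}

Lemma~\ref{lem:mid} makes no assumption on $A$. For every integer system, it
reduces primal separation to finding a lightest even set through a prescribed
constraint. The hypotheses of Theorems \ref{thm:col} and \ref{thm:row} serve
only to identify the even sets with the edge cuts or the unions of cycles of a
graph.

Brandl and Schulz ask for an extension to (mod $k$)-cuts. Our argument does not
provide one: for a modulus larger than $2$, the set of constraints in a cut no
longer determines its multipliers.

\end{document}
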